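# ON THE MOST FAVORABLE CASE FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF INDEPENDENT NONIDENTICALLY DISTRIBUTED RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Consider $N$ independent random vectors in $\mathbb R^k$, $k\ge2$, whose averaged distribution function is a prescribed product of continuous marginals. For all $N$ and $k$, the smallest possible expected Kolmogorov distance between the empirical and the averaged distribution function is shown to be $\min\{1,\,N^{-1/2-1/(2k)}(k+k^{-1}\log N)^{1/2}\}$, up to absolute constants. Hence no stratification of the unit cube into sets of equal volume gains more than a constant factor over i.i.d. sampling while $\log N=O(k)$. For an arbitrary prescribed average the upper bound holds with $\log N$ in place of $k^{-1}\log N$.

*Key words and phrases.* Empirical distribution function, discrepancy, stratified sampling.

## 0. Introduction

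Let $k\ge2$ and $N\ge1$ be integers. By an *array* we mean a list $F_1,\dots,F_N$ of $k$-variate distribution functions (df's). Let $X_1,\dots,X_N$ be independent with these df's, let $\mathbb F_N$ be their empirical df, and put $\bar F_N=N^{-1}\sum_nF_n$. The mass which a df $F$ gives to a set $B$ is written $F\{B\}$, and $|B|$ is Lebesgue measure. An *interval* in $\mathbb R^k$ is a product of $k$ intervals of the line, of any type. We study

$$D_N^*=\sup_x|\mathbb F_N(x)-\bar F_N(x)|,\qquad D_N=\sup_{I\text{ interval}}|\mathbb F_N\{I\}-\bar F_N\{I\}|. \tag{0.1}$$

Clearly $D_N^*\le D_N\le1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular they never depend on $k$.

Van Zuijlen (1978) showed that the classical bounds for $\mathbb F_N$ hold uniformly over all arrays. For the extreme order statistics he located both ends of the range of possible behavior (his Theorem 1.4 and Remark 1.2). For $D_N$, his Theorem 2.1 gives only an upper estimate, with a logarithmic factor and an unspecified dependence on $k$. The upper end of the range is now understood. Entropy methods give $ED_N\le C(k/N)^{1/2}$ for every array; see Lemma 2.1 below and, for the i.i.d. case, Heinrich, Novak, Wasilkowski and Woźniakowski (2001). Doerr (2014) proved that an i.i.d. uniform sample attains this order when $N\ge k$.

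Our subject is the other end. *Once $\bar F_N$ is prescribed, how much more favorable than the i.i.d. case can an array be?* Put

$$m=N^{1/k},\qquad r(N,k)=\min\Big\{1,\Big(\frac{k+\log m}{Nm}\Big)^{1/2}\Big\}. \tag{0.2}$$

We shall prove that, if $G$ is a product of $k$ continuous univariate df's, then for all $k\ge2$ and $N\ge1$,

$$c\,r(N,k)\le\inf_{\bar F_N=G}ED_N^*\le\inf_{\bar F_N=G}ED_N\le C\,r(N,k). \tag{0.3}$$

The closest earlier work concerns stratified samples. A *stratification* of $G$ is a family of $N$ disjoint Borel sets of $G$-measure $1/N$, called strata. Conditioning $G$ on each stratum gives an array with average $G$. When $G$ is uniform on the unit cube and the strata are $m^k$ congruent cubes, this is jittered sampling. Following Beck (1987) and Pausinger and Steinerberger (2016), Doerr (2022) showed that for jittered sampling with integer $m\ge k$ the order of $ED_N^*$ is

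$$k\Big(\frac{1+\log(m/k)}{Nm}\Big)^{1/2}. \tag{0.4}$$

Aistleitner (2011) suggested that a well chosen stratification might improve on $(k/N)^{1/2}$. Kiderlen and Pausinger (2021, 2022) studied general partitions, mainly in $L_p$ norms. They asked for the best partition and for the dimensions in which stratification is effective, and they remarked that exponentially many strata seem to be needed.

Relation (0.3) answers these questions for strata of equal volume, up to constant factors. If $N\le A^k$, then no array with uniform average improves on the i.i.d. sample by more than a factor $CA^{1/2}$. On the other hand, the gain becomes unbounded as soon as $m\to\infty$, whereas (0.4) shows a gain only when $m/k\to\infty$. Moreover, for $m\ge k$ the quantity (0.4) exceeds the optimum by a factor of at least $ck^{1/2}$, and by a factor of order $k$ when $\log m\ge k$.

Section 1 contains the lower bound and Section 2 the construction which attains it. Section 3 gives a slightly weaker upper bound for every $G$, without assumptions of independence or continuity.

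Several of our devices are familiar. Building a bad interval one face at a time goes back to Doerr (2014, 2022) and Pausinger and Steinerberger (2016). The use of crossing numbers follows Chazelle and Welzl (1989) and Matoušek, Welzl and Wernisch (1993). Lemma 2.2 is the $k$-d tree of Bentley (1975), which Keros, Divakaran and Subr (2020) used for sampling. The main new ingredients are an entropy argument which applies to every array, and a grid whose mesh is proportional to the squared distance from the boundary.

We quote three known results. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent symmetric signs, independent of all other variables.

**THEOREM 0.1** (Dudley; see van der Vaart and Wellner (1996), Corollary 2.2.8). *Let $T\subset\mathbb R^n$ be finite, contain $0$, and lie within Euclidean distance $\rho$ of $0$. Let $\mathcal N(t)$ be the least number of closed balls of radius $t$ with centers in $T$ which cover $T$. Then*
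$$E\max_{a\in T}\Big|\sum_i\varepsilon_ia_i\Big|\le C\int_0^\rho(\log2\mathcal N(t))^{1/2}dt .$$

**THEOREM 0.2** (Haussler (1995), for Vapnik–Chervonenkis dimension $2k$). *Let $P$ be a probability measure on $\mathbb R^k$ and $0<\eta\le1$. A family of intervals, any two of which satisfy $P\{I\triangle I'\}>\eta$, has at most $e(2k+1)(2e/\eta)^{2k}$ members.*

**THEOREM 0.3** (McDiarmid (1989); Klein and Rio (2005)). *Let $X_1,\dots,X_n$ be independent and $Z\{A\}=\sum_i(1_A(X_i)-P(X_i\in A))$. Put $W=\sup|Z\{A\}|$ and $\sigma^2=\sup\operatorname{Var}Z\{A\}$, both suprema being over all intervals or both over all lower orthants. Then, for $x\ge0$,*
$$P(W>EW+(nx/2)^{1/2})\le e^{-x},\qquad \operatorname{Var}W\le\sigma^2+2EW .$$

## 1. A lower bound for all arrays in the case of a continuous product average

Until Theorem 1.1 we fix an array whose average is uniform on $(0,1]^k$. Then $F_n\{B\}\le N|B|$ for all $n$ and $B$, so that no $X_n$ can be sharply localized in all coordinates. The first lemma extracts from this one coordinate and one scale at which much of the sample is random.

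Let $L$ be the integer with $2m\le2^L<4m$. For $j\le k$ and $l\le L$ define
$$O_{jl}=\{x\in(0,1]^k:\lceil2^lx_j\rceil\text{ is odd}\},\qquad q_{jl}=N^{-1}\sum_nF_n\{O_{jl}\}(1-F_n\{O_{jl}\}).$$

**LEMMA 1.1.** *There exist $j\le k$ and $i\in\{1,\dots,L\}$ such that $q_{j,L+1-i}\ge(2i)^{-4}$.*

**PROOF.** The indicators of the $kL$ events $X_n\in O_{jl}$ determine the dyadic cube of side $2^{-L}$ which contains $X_n$. Each such cube has $F_n$-measure at most $N2^{-kL}\le2^{-k}$. The joint entropy of the indicators is therefore at least $k\log2$, and so is the sum of their entropies.

From $\log y\le y^{1/2}-y^{-1/2}$ for $y\ge1$ we get $-p\log p\le p^{1/2}(1-p)$. Hence an indicator with mean $p$ has entropy at most $(2p(1-p))^{1/2}$. Averaging over $n$ and using Jensen's inequality, we find $\sum_{j,l}(2q_{jl})^{1/2}\ge k\log2$. For some $j$ it follows that
$$\sum_{l=1}^Lq_{jl}^{1/2}\ge2^{-1/2}\log2>\pi^2/24=\sum_{i=1}^\infty(2i)^{-2},$$
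which proves the lemma. $\square$

By relabeling the coordinates we may suppose that $j=k$. With $l=L+1-i$, write $O=O_{kl}$, $q=q_{kl}$ and $\delta=2^{-l}$. Thus

$$q\ge(2i)^{-4},\qquad \delta\ge2^i/(8m). \tag{1.1}$$

The set $O$ is the union of $1/(2\delta)$ *slabs* $S=\{x\in(0,1]^k:(s-1)\delta<x_k\le s\delta\}$, with $s$ odd.

Let $X_1',\dots,X_N'$ be an independent copy of the sample, and let $\xi_n$ be the indicator of the event $\{X_n\in O,\ X_n'\notin O\}$. For $B\subset O$ put
$$K\{B\}=\sum_n\xi_n1_B(X_n),\qquad Y\{B\}=\sum_n\varepsilon_n\xi_n1_B(X_n),\qquad \nu\{B\}=EK\{B\}.$$
Each $K\{B\}$ is a sum of independent Bernoulli variables, and

$$\nu\{B\}\le N|B|,\qquad \nu\{O\}=Nq. \tag{1.2}$$

Finally, let $\mathcal A$ consist of the sets $\{x\in S:x_1\le y_1,\dots,x_{k-1}\le y_{k-1}\}$, where $S$ is a slab, and put $R=E\sup_{A\in\mathcal A}|Y\{A\}|$.

**LEMMA 1.2.** *We have $4N\,ED_N^*\ge R$.*

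**PROOF.** Within the cube, each $A\in\mathcal A$ is the difference of two nested orthants. The triangle inequality and symmetry give
$$4N\,ED_N^*\ge E\sup_{A\in\mathcal A}\Big|\sum_n\varepsilon_n(1_A(X_n)-1_A(X_n'))\Big|.$$
Condition on both samples and integrate out the signs $\varepsilon_n$ for which $\xi_n=0$. By Jensen's inequality this can only decrease the right-hand side. The remaining sum is $Y\{A\}$, because $X_n'\notin A$ when $\xi_n=1$. $\square$

The next two lemmas produce the terms $k$ and $\log m$ in (0.2). The first works inside one slab, and the second compares different slabs.

**LEMMA 1.3.** *We have $R\ge c\min\{N/m,(kN/m)^{1/2}\}$.*

**PROOF.** By (1.2) some slab $S$ has $\nu\{S\}\ge Nq\delta$. Put $d=k-1$. For $0<y<1$ and $j\le d$, let $B_j(y)$ be the set of $x\in S$ for which $x_j$, and no other of $x_1,\dots,x_d$, exceeds $y$. These $d$ sets are disjoint and have equal volumes, so that

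$$\nu_j:=\nu\{B_j(y)\}\le N\delta/d. \tag{1.3}$$

We first show that $y$ can be chosen with

$$\sum_j\nu_j\ge Nq^3\delta/32. \tag{1.4}$$

Let $M_1\ge M_2$ be the two largest of $x_1,\dots,x_d$, with $M_2=0$ if $d=1$. Choose $y$ at random so that $y^d$ is uniform on $(0,1)$. A fixed $x\in S$ then lies in $\bigcup_jB_j(y)$ with probability $g(x)=M_1^d-M_2^d$.

When $x$ is uniform on $S$, the variable $U=M_1^d$ is uniform on $(0,1)$. If $d=1$, then $g=U$. If $d\ge2$, then $U'=(M_2/M_1)^{d-1}$ is also uniform, and $g\ge U(1-U')$. In both cases $|\{x\in S:g(x)<t^2\}|\le2t\delta$ for $t>0$. Take $t=q/4$. By (1.2), $g\ge q^2/16$ on a part of $S$ of $\nu$-measure at least $Nq\delta/2$. Thus the mean of $\sum_j\nu_j$ over $y$, which is $\int_Sg\,d\nu$, is at least $Nq^3\delta/32$. This proves (1.4).

Fix such a $y$ and write $B_j=B_j(y)$. For $\Gamma\subset\{1,\dots,d\}$, let $A_\Gamma\in\mathcal A$ be the subset of $S$ with $y_j=1$ for $j\in\Gamma$ and $y_j=y$ otherwise. It contains $B_j$ if $j\in\Gamma$ and misses $B_j$ otherwise. Integrating out the signs of the $X_n$ outside $\bigcup_jB_j$, we obtain
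$$R\ge E\max_\Gamma\Big|\sum_{j\in\Gamma}Y\{B_j\}\Big|\ge\tfrac12\sum_jE|Y\{B_j\}|.$$
The second moment of $Y\{B_j\}$ is $\nu_j$, and its fourth moment is at most $\nu_j+3\nu_j^2$. Hölder's inequality gives $E|Y\{B_j\}|\ge\nu_j(1+3\nu_j)^{-1/2}$. In view of (1.3), (1.4) and (1.1),
$$R\ge cq^3\min\{N\delta,(kN\delta)^{1/2}\}\ge c\,i^{-12}2^{i/2}\min\{N/m,(kN/m)^{1/2}\}.$$
Since $\inf_{i\ge1}i^{-12}2^{i/2}>0$, the lemma follows. $\square$

**LEMMA 1.4.** *There is an absolute constant $m_0$ such that $R\ge c(Nm^{-1}\log m)^{1/2}$ whenever $m\ge m_0$.*

**PROOF.** Put $v=Nq\delta$. From (1.1) and $k\ge2$,

$$v\ge c\,i^{-4}2^iN/m\ge c\,iN/m\ge cm, \tag{1.5}$$

so that we may assume $v\ge8$. Call a slab heavy if $\nu\{S\}\ge v$. The other slabs carry mass at most $Nq/2$ together, and no slab carries more than $N\delta$. The number $n_0$ of heavy slabs therefore satisfies
$$n_0\ge q/(2\delta)=q2^{L-i},\qquad n_0\ge1 .$$
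For a heavy slab, Chebyshev's inequality gives $P(K\{S\}<v/2)\le4/v\le\frac12$. By Markov's inequality, with probability at least $\frac13$ more than $n_0/4$ slabs have $K\{S\}\ge v/2$. Condition on samples for which this is so. The $Y\{S\}$ are then independent sums of $K\{S\}$ signs.

Let $t$ be an integer with

$$1\le t\le v/2,\qquad e^{3(t-1)}\le n_0. \tag{1.6}$$

If $K\{S\}\ge v/2$, the signs in $Y\{S\}$ can be divided into $t$ blocks, each of length at least $v/(4t)$. By the Paley–Zygmund inequality, a sum of $b$ signs is at least $b^{1/2}/2$ with probability at least $3/32>e^{-3}$. Hence $Y\{S\}\ge(vt)^{1/2}/4$ with probability at least $e^{-3t}$. This happens for some slab with probability at least $1-\exp(-e^{-3}/4)$. Consequently $R\ge c(vt)^{1/2}$.

If $i>L/2$, take $t=1$. If $i\le L/2$, then $n_0\ge L^{-4}2^{L/2}$, and $t=\lceil L/12\rceil$ satisfies (1.6) once $m_0$ is large. In either case (1.5) gives $vt\ge cLN/m$, and $L\ge\log m$. $\square$

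**THEOREM 1.1.** *For every $k\ge2$, every $N\ge1$ and every array for which $\bar F_N$ is a product of continuous univariate df's,*

$$ED_N^*\ge c\,r(N,k). \tag{1.7}$$

**PROOF.** Apply the $j$th marginal of $\bar F_N$ to the $j$th coordinate of each $X_n$. The new array has uniform average. Its $D_N^*$ is almost surely no larger, since the inverse image of an orthant with vertex in $(0,1)^k$ is an orthant. We may therefore use the lemmas.

If $N/m<k$, then $m^{k-1}<k\le2^{k-1}$ and so $m<2$. Lemmas 1.2 and 1.3 then give $ED_N^*\ge c$. If $N/m\ge k$, they give $ED_N^*\ge c(k/(Nm))^{1/2}$. This is sufficient for $m<m_0$, and for $m\ge m_0$ we combine it with Lemma 1.4. $\square$

The bound also holds in probability.

**COROLLARY 1.1.** *For every $\epsilon>0$ there is an $M=M(\epsilon)$, not depending on $k$ or $N$, such that under the conditions of Theorem 1.1,*
$$P(D_N^*\ge r(N,k)/M)\ge1-\epsilon .$$

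**PROOF.** Put $W=ND_N^*$ and $\mu=EW$. It suffices to show that $P(W<\eta\mu)\le20\eta^{2/3}$ for $0<\eta\le\frac12$. The marginals of $\bar F_N$ are continuous, so $W\ge\frac12$, and we may assume $\eta\mu>\frac12$. Let $\sigma$ be as in Theorem 0.3.

If $\sigma\le\eta^{1/3}\mu$, Chebyshev's inequality bounds the probability by $4(\sigma^2+2\mu)/\mu^2\le20\eta^{2/3}$. Otherwise some $N\mathbb F_N(x)$ has standard deviation $s>\eta^{1/3}\mu$. The Berry–Esseen theorem then bounds the probability by $(\eta\mu+2)/s\le5\eta^{2/3}$. $\square$

**REMARK 1.1.** For $k=1$, taking $F_n$ uniform on $((n-1)/N,n/N]$ gives $D_N^*\le1/N$, so the analogue of (1.7) is false. Placing this array on the diagonal of the $k$-dimensional cube shows that continuity of the marginals of $\bar F_N$ is not sufficient by itself.

## 2. An array which attains the lower bound

We say that a set $I$ *crosses* a set $S$ if $S$ meets both $I$ and its complement.

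**THEOREM 2.1.** *For every $k\ge2$, every $N\ge1$ and every product $G$ of $k$ univariate df's, there is an array with $\bar F_N=G$ and*

$$ED_N\le C\,r(N,k). \tag{2.1}$$

*If $G$ is uniform on the unit cube, the array can be obtained from a stratification.*

The proof requires three lemmas.

**LEMMA 2.1.** *Let $X_1,\dots,X_n$ be independent, with $n\le M$, and let $W$ be the supremum over all intervals in Theorem 0.3. Suppose that $X_i$ takes its values in $S_i$ and that no interval crosses more than $V$ of $S_1,\dots,S_n$, where $0<V\le M$. Then*

$$EW\le C(kV\log(eM/V))^{1/2}. \tag{2.2}$$

*Without any assumption on crossings we have, for $x\ge0$,*

$$P(W>C(M(k+x))^{1/2})\le e^{-x}. \tag{2.3}$$

**PROOF.** With an independent copy of the sample,
$$EW\le E\sup_I\Big|\sum_i\varepsilon_ia_i(I)\Big|,\qquad a_i(I)=1_I(X_i)-1_I(X_i').$$
Given both samples, the vectors $a(I)$ have length at most $V^{1/2}$ and include $0$. If $P$ is the empirical measure of the $2n$ points, then $|a(I)-a(I')|^2\le4MP\{I\triangle I'\}$. Theorem 0.2 gives $\log2\mathcal N(t)\le Ck\log(eM/t^2)$ for $t^2\le V$, and Theorem 0.1 yields (2.2). The choice $V=M$ is always allowed, and together with Theorem 0.3 it gives (2.3). $\square$

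**LEMMA 2.2.** *Let $\mu$ be a measure on $(0,1)^k$ with continuous marginals and integer total mass $n\ge1$. The cube can be divided into $n$ intervals of mass one, of which no interval crosses more than $8kn^{1-1/k}$.*

**PROOF.** We perform $t=\lceil\log_2n\rceil$ rounds, using the coordinate axes cyclically. In each round, every piece of mass $n'\ge2$ is cut, perpendicularly to the current axis, into pieces of masses $\lfloor n'/2\rfloor$ and $\lceil n'/2\rceil$. At the end all pieces have mass one.

Consider a half-space whose boundary is perpendicular to axis $j$. The number of pieces which it crosses at most doubles in each round, and does not increase in a round which uses axis $j$. So it finally crosses at most $2^{t-\lfloor t/k\rfloor}\le4n^{1-1/k}$ pieces. An interval is the intersection of at most $2k$ such half-spaces, and it crosses a set only if one of them does. $\square$

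We now introduce the grid. Suppose that $m\ge1728$ and put $h=\lfloor m/1728\rfloor$, so that $h\ge m/3456$. The points
$$h/s\quad\text{and}\quad1-h/s,\qquad s=2h,\,2h+1,\dots,$$
divide $(0,1)$ into countably many *segments* $J=(u,w]$. Write $a(J)=\min(u,1-w)$. The segment $(h/(s+1),h/s]$ and its counterpart in the right half have $a(J)=h/(s+1)$ and $|J|=h/(s(s+1))$. Hence

$$|J|\le\frac{2a(J)^2}{h},\qquad |J|\le\frac{a(J)}{2h}, \tag{2.4}$$

and

$$\sum_J|J|^{2/3}\le2h^{2/3}\sum_{s\ge2h}s^{-4/3}\le6h^{1/3}. \tag{2.5}$$

**LEMMA 2.3.** *Let $m\ge1728$ and let $G$ be a probability measure on $(0,1)^k$ with continuous marginals. Suppose that disjoint Borel sets $Q(J_1,\dots,J_k)$, called cells, are given, one for each $k$-tuple of segments, with $G\{Q(J_1,\dots,J_k)\}=\prod_j|J_j|$. Then $G$ has a stratification into "regular" and "residual" strata such that each regular stratum lies in a cell, and no interval crosses more than*

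$$V=16k2^{-k}N/m\le8N/m \tag{2.6}$$

*residual strata.*

**PROOF.** From each cell $Q$ take $\lfloor NG\{Q\}\rfloor$ disjoint sets of measure $1/N$. These are the regular strata. The rest of the cube has measure $N'/N$, where $N'$ is an integer. By (2.5),
$$N'\le\sum_Q\min(1,NG\{Q\})\le\sum_Q(NG\{Q\})^{2/3}\le N(216h/m)^{k/3}\le2^{-k}N .$$
If $N'\ge1$, apply Lemma 2.2 to the restriction of $NG$ to this remainder, and intersect the resulting intervals with it. The crossing number is at most $8k(2^{-k}N)^{1-1/k}=V$. $\square$

**PROOF OF THEOREM 2.1.** It is enough to treat the uniform distribution on $(0,1)^k$. Indeed, applying the marginal quantile functions of $G$ coordinatewise gives an array with average $G$. Inverse images of intervals under this map are intervals, so $D_N$ does not increase.

If $m<1728$, any stratification will do, by (2.2) with $V=M=N$ and by $D_N\le1$. Let $m\ge1728$, and apply Lemma 2.3 with the cells $J_1\times\dots\times J_k$. Write $N(\mathbb F_N-\bar F_N)=Z+Z'$, where the signed measures $Z$ and $Z'$ collect the centered contributions of the regular and the residual strata. Since $k^22^{-k}$ is bounded, (2.2) and (2.6) give

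$$E\sup_I|Z'\{I\}|\le C(Nm^{-1}(k+\log m))^{1/2}. \tag{2.7}$$

It remains to prove the same bound for $Z$, which vanishes on every union of cells.

We first bound $Z$ inside each member of a countable family of thin sets. For $b\in\{0,1,\dots,k\}^{2k}$ put $t(b)=k^{-1}\sum_fb_f$. For $j\le k$ and a segment $J$, let $B(b,j,J)$ be the union of the cells which have $j$th side $J$ and are contained in $\prod_{l=1}^k[b_l/k,\,1-b_{k+l}/k]$. From $1-u\le e^{-u}$,
$$|B(b,j,J)|\le|J|e^{2-t(b)} .$$
At most $N|J|e^{2-t(b)}$ regular strata lie in this set, and all other regular strata are disjoint from it.

Fix $x\ge0$. Apply (2.3) to the strata in $B(b,j,J)$, with $x+2k+kt(b)+\log(1/|J|)$ in place of $x$. Since $\sum_J|J|=1$, the exceptional probabilities for all triples add up to at most
$$e^{-x}\,ke^{-2k}(1-e^{-1})^{-2k}\le e^{-x}.$$
So with probability at least $1-e^{-x}$, for all triples and all intervals $A\subset B(b,j,J)$,

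$$|Z\{A\}|\le C\Big(N|J|e^{-t(b)}\Big[k(1+t(b))+x+\log\frac2{|J|}\Big]\Big)^{1/2}. \tag{2.8}$$

Assume (2.8), and let $I=\prod I_j\subset(0,1)^k$ be a nonempty interval. Let $\tilde I_j$ be the union of the segments which meet $I_j$, denote its endpoints by $a_j$ and $1-a_{k+j}$, and put $\tilde I=\prod\tilde I_j$. Then $Z\{I\}=-Z\{\tilde I\setminus I\}$, and $\tilde I\setminus I$ is the disjoint union over $j$ of the sets
$$I_1\times\dots\times I_{j-1}\times(\tilde I_j\setminus I_j)\times\tilde I_{j+1}\times\dots\times\tilde I_k .$$
The part of $\tilde I_j$ to the left of $I_j$, if nonempty, lies in one segment with left endpoint $a_j$. The part to the right, if nonempty, lies in one segment with right endpoint $1-a_{k+j}$.

Put $b_f=\lfloor ka_f\rfloor$ and $t=t(b)$, so that $\sum_fa_f\le t+2$. We have divided $\tilde I\setminus I$ into intervals $A_f$, $f=1,\dots,2k$. By (2.4), each nonempty $A_f$ lies in a set $B(b,j,J)$ with $|J|\le2a_f^2/h\le2$. For $\kappa\ge1$ the function $u(\kappa+\log(2/u))$ increases on $(0,2]$. Hence (2.8) gives
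$$|Z\{I\}|\le C(N/h)^{1/2}e^{-t/2}\sum_{f:\,a_f>0}a_f\big[k(1+t)+x+\log h+2\log(1/a_f)\big]^{1/2}.$$
Considering $a\ge1/(2k)$ and $a<1/(2k)$ separately, we see that
$$a(\log(1/a))^{1/2}\le(a+1/(2k))(\log2k)^{1/2},\qquad0<a\le1 .$$
It follows that

$$\begin{aligned}|Z\{I\}|&\le C(N/h)^{1/2}e^{-t/2}(t+3)^{3/2}(k+x+\log h)^{1/2}\\&\le C(Nm^{-1}(k+\log m+x))^{1/2}.\end{aligned} \tag{2.9}$$

This holds for all $I$ simultaneously with probability at least $1-e^{-x}$. Integration over $x$ gives (2.7) for $Z$. Together with $D_N\le1$, this proves (2.1). $\square$

Theorems 1.1 and 2.1 establish (0.3).

**REMARK 2.1.** The square in (2.4) accounts for the gain over (0.4). The fluctuation at a face of $I$ is proportional to the square root of the local mesh, and hence to the distance $a_f$ of that face from the boundary. The volume of $I$ is at most $\exp(-\sum a_f)$. So in (2.9) the $2k$ faces together cost no more than a bounded number of them, while on an equally spaced grid each face contributes in full. By (2.5), the refinement near the boundary costs only a constant factor in $m$.

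## 3. Arbitrary averaged distribution functions

When $G$ is not a product, we lay the grid of Section 2 along successive conditional quantiles. This gives a partition whose crossing number, unlike that in Lemma 2.2, has a constant free of $k$.

**THEOREM 3.1.** *Let $k\ge2$ and $N\ge1$. Every probability measure $G$ on $(0,1)^k$ with continuous marginals has a stratification in which no interval crosses more than $1736\,N^{1-1/k}$ strata.*

**PROOF.** For $m<1728$ any stratification will do, so let $m\ge1728$. Start from the whole cube. Suppose that $Q=Q(J_1,\dots,J_{j-1})$ has been defined, and let $H$ be the conditional df of the $j$th coordinate given $Q$. It is continuous. Put
$$Q(J_1,\dots,J_j)=\{x\in Q:H(x_j)\in J_j\}.$$
This is an interval of conditional probability $|J_j|$. After $k$ steps we have cells to which Lemma 2.3 applies.

Fix an interval $I=\prod I_j$. Let $X$ have distribution $G$, and let $T_1\times\dots\times T_k$ be the cell which contains it. Let $A_j$ be the event that $T_l$ meets $I_l$ for all $l\le j$, with $A_0$ the sure event. Let $C_j$ be the event that $I_j$ crosses $T_j$. If $I$ crosses the cell of $X$, then $A_{j-1}\cap C_j$ occurs for some $j$.

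Condition on $T_1,\dots,T_{j-1}$. The possible values of $T_j$ are disjoint intervals of the line, ordered like their segments. At most one of them both meets $I_j$ and contains a point to the left of $I_j$. Suppose that there is one, with segment $J=(u,w]$. Then all earlier values lie entirely to the left of $I_j$, and by (2.4) their total conditional probability is $u\ge2h|J|$. The same argument applies on the right. Adding the two inequalities, we get
$$P(C_j\mid T_1,\dots,T_{j-1})\le(2h)^{-1}P(T_j\cap I_j=\emptyset\mid T_1,\dots,T_{j-1}).$$
Therefore

$$\sum_{j=1}^kP(A_{j-1}\cap C_j)\le(2h)^{-1}\sum_{j=1}^kP(A_{j-1}\setminus A_j)\le(2h)^{-1}. \tag{3.1}$$

A regular stratum can be crossed only if its cell is crossed. By (3.1), $I$ crosses at most $N/(2h)\le1728N/m$ regular strata. By (2.6), it crosses at most $8N/m$ residual ones. $\square$

**COROLLARY 3.1.** *For every $k\ge2$, every $N\ge1$ and every $k$-variate df $G$, continuous or not, there is an array with $\bar F_N=G$ and*

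$$ED_N\le C\,N^{-1/2-1/(2k)}(k+\log N)^{1/2}. \tag{3.2}$$

**PROOF.** By Sklar's theorem, $G$ is the image of a measure on $(0,1)^k$ with uniform marginals under the coordinatewise quantile map. As in the proof of Theorem 2.1, it suffices to treat that measure. Use the stratification of Theorem 3.1, and apply (2.2) with $M=N$ and $V=\min(N,1736N/m)$. Since $k\log(eN/V)\le k\log(em)=k+\log N$, we obtain (3.2). $\square$

**COROLLARY 3.2.** *Let $\Delta(N,k)=\sup_G\inf_{\bar F_N=G}ED_N$, the supremum being over all $k$-variate df's. For $N\ge k\ge2$,*
$$c\,m^{-1/2}\le\frac{\Delta(N,k)}{(k/N)^{1/2}}\le C\,m^{-1/2}(1+\log m)^{1/2}.$$
*In particular, along a sequence of such pairs $(N,k)$, we have $\Delta(N,k)=o((k/N)^{1/2})$ if and only if $k^{-1}\log N\to\infty$. The same holds with $D_N^*$ in place of $D_N$.*

**PROOF.** Combine Theorem 1.1 and Corollary 3.1. $\square$

**REMARK 3.1.** The crossing number in Theorem 3.1 is best possible up to an absolute constant. For uniform $G$ and any stratification, the slab $S$ in the proof of Lemma 1.3 has $\nu\{S\}\ge Nq\delta\ge cN/m$. Only strata crossed by $S$ contribute to $\nu\{S\}$, and each contributes at most one.

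**REMARK 3.2.** For $N\ge k$, the bound (3.2) exceeds $r(N,k)$ by a factor of at most $C\min(k,1+\log m)^{1/2}$. The order of $\Delta(N,k)$ is therefore determined when $k$ or $m$ stays bounded. We have not determined it when both grow. For products of continuous df's, (0.3) leaves no such gap.

## REFERENCES

[1] AISTLEITNER, C. (2011). Covering numbers, dyadic chaining and discrepancy. *J. Complexity* **27** 531–540.

[2] BECK, J. (1987). Irregularities of distribution. I. *Acta Math.* **159** 1–49.

[3] BENTLEY, J. L. (1975). Multidimensional binary search trees used for associative searching. *Comm. ACM* **18** 509–517.

[4] CHAZELLE, B. and WELZL, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4** 467–489.

[5] DOERR, B. (2014). A lower bound for the discrepancy of a random point set. *J. Complexity* **30** 16–20.

[6] DOERR, B. (2022). A sharp discrepancy bound for jittered sampling. *Math. Comp.* **91** 1871–1892.

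[7] HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

[8] HEINRICH, S., NOVAK, E., WASILKOWSKI, G. W. and WOŹNIAKOWSKI, H. (2001). The inverse of the star-discrepancy depends linearly on the dimension. *Acta Arith.* **96** 279–302.

[9] KEROS, A. D., DIVAKARAN, D. and SUBR, K. (2020). Jittering samples using a kd-tree stratification. arXiv:2002.07002.

[10] KIDERLEN, M. and PAUSINGER, F. (2021). Discrepancy of stratified samples from partitions of the unit cube. *Monatsh. Math.* **195** 267–306.

[11] KIDERLEN, M. and PAUSINGER, F. (2022). On a partition with a lower expected $\mathcal L_2$-discrepancy than classical jittered sampling. *J. Complexity* **70** 101616.

[12] KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probability* **33** 1060–1077.

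[13] MATOUŠEK, J., WELZL, E. and WERNISCH, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* **13** 455–466.

[14] MCDIARMID, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989* 148–188. Cambridge Univ. Press.

[15] PAUSINGER, F. and STEINERBERGER, S. (2016). On the discrepancy of jittered sampling. *J. Complexity* **33** 199–216.

[16] VAART, A. W. VAN DER and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[17] ZUIJLEN, M. C. A. VAN (1978). Properties of the empirical distribution function for independent nonidentically distributed random variables. *Ann. Probability* **6** 250–266.
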